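# Keyless PARACOMP: The Distribution of 2×2×3 Replicas Determines Every Tensor with Full-Column-Rank Factors, up to Rotation

Claude

*Autonomous unpublished manuscript*

The PARACOMP architecture sends randomly compressed replicas of a big tensor to worker nodes, and keeps the compression matrices for the final join. We ask what the replicas reveal to someone who never sees those matrices. Under Gaussian compression, at most the tensor up to a rotation of each mode can be learned. We prove that this much is revealed by replicas of constant size. For every real tensor whose three CP factor matrices have full column rank, and almost every choice of PARACOMP's two anchor columns, the distribution of a $2\times2\times3$ replica determines the tensor up to rotation, among tensors of all sizes and ranks. Without anchors, the distribution of a $1\times1\times1$ replica determines almost every $I\times J\times K$ tensor of rank $F$ with $16\le F\le\min(I,J,K)$, among tensors of rank at most $F$, up to rotation and a permutation of the modes. We also prove two limits. At fixed replica size, the number of replicas needed can be exponential in $F$. For arbitrary tensors, no fixed replica size suffices.

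## I. Introduction

In PARACOMP [1], a tensor of rank $F$ is multiplied along its three modes by random matrices $U_p,V_p,W_p$. This gives replicas of size $L\times M\times N$, for $p=1,\dots,P$. The matrices $W_p$ share two *anchor* columns. The main identifiability result of [1] assumes that the three factor matrices have full column rank and that $(L+1)(M+1)\ge16F$. Each replica can then be decomposed uniquely, and the compression matrices are used to undo the compression.

These matrices act like a key. A worker does not need them, and could be given replicas far too small to be decomposed. Does withholding the key hide anything beyond the choice of coordinates? In particular, does it hide the rank, the weights of the components, and the angles between them?

Recovery results for compressed tensors, such as [1]–[3], assume that the compression is known. Unknown random projections have been studied in tomography [4], spectrum estimation [5], and the measurement of quantum invariants [6]. The closest work concerns polynomials of hidden Gaussian vectors, of which replica entries are examples. Grünbaum [7] found inequivalent cubics with the same distribution, so identifiability is not automatic. Chen, Li, Li and Zhang [8] learn quadratic and low-rank polynomial maps efficiently, when the coefficients are randomly perturbed and the number of outputs is polynomially large in the hidden dimension. Assaad [9] determines an arbitrary polynomial up to rotation from joint moments at correlated Gaussian points, whose number grows with the dimension.

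Our main result, Theorem 1, uses twelve outputs whatever the rank and dimensions. It assumes only the full column rank condition of [1], with no genericity of the tensor. Theorem 2 shows that for generic factors and $F\ge16$, one output suffices, without anchors, if the rank is known and the modes may be permuted. Both are statements about exact distributions. Theorems 3 and 4 establish the two limits announced above.

Several ideas are borrowed. Reading factors from a pencil of two slabs goes back to Harshman [10]. The proof of Theorem 2 follows the strategy of generic Torelli theorems [11], in which an object is recovered from quadratic relations among derivatives of its invariants. The example in Theorem 4 adapts the Clifford modules used in [12], [13].

**Notation:** Tensors are real and underlined. We write $[\![A,B,C]\!]=\sum_{f=1}^F a_f\circ b_f\circ c_f$, and $\Gamma_1=A^TA$, $\Gamma_2=B^TB$, $\Gamma_3=C^TC$. Contractions are written $\underline X(\cdot,\cdot,w)$, which is a matrix, and $\underline X(u,v,\cdot)$, which is a vector. The symbol $*$ is the entrywise product, $D(d)$ is the diagonal matrix with diagonal $d$, and $\mathbf I$ is the identity. Norms are Euclidean or Frobenius. *Generic* means outside a proper algebraic subset.

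## II. Preliminaries

**Replicas:** The anchors form a fixed $K\times2$ matrix $\bar W$. A replica has entries
$$\underline Y(\ell,m,n)=\underline X\big(U(:,\ell),V(:,m),W(:,n)\big).$$
The first two columns of $W$ are $\bar W$. All other entries of $U,V,W$ are independent standard Gaussians, drawn afresh for each replica. Given $\bar W$, the replicas are i.i.d., so an infinite sequence of them almost surely determines their distribution. The observer knows none of $U,V,W,\bar W$.

**Equivalence:** Two tensors are *equivalent* if, after padding with zeros to a common size, they differ by an orthogonal transformation of each mode. Equivalent tensors, with correspondingly transformed anchors, have the same replica distribution. Tensors with the same three Gram matrices $\Gamma_r$ are equivalent.

**Tools:** We use three classical facts.

*Fact 1* (Bertini [14, Thm. 3.3.1]): Under a dominant morphism from an irreducible complex variety to $\mathbb C^n$, the preimage of a generic affine line is irreducible.

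*Fact 2* [15]: An invertible linear map of the real symmetric $F\times F$ matrices that preserves rank one has the form $S\mapsto\pm TST^T$.

*Fact 3* [16]: If a semialgebraic subset of $\mathbb R^n\times\mathbb R^n$ projects onto a set of positive measure in the first factor, then it contains the graph of an analytic map defined on a nonempty open set.

## III. Stepping-stone results

In this section and the next, $\underline X=[\![A,B,C]\!]$ has factors of full column rank, scaled so that $\|a_f\|=\|b_f\|=1$. Let $a_f^*$ and $b_f^*$ be the columns of $A\Gamma_1^{-1}$ and $B\Gamma_2^{-1}$. The anchors define a pencil
$$X_s=\underline X(\cdot,\cdot,\bar Ws)=A\,D(d(s))\,B^T,\qquad d(s)=C^T\bar Ws,\quad s\in\mathbb R^2 .$$

Join two indices $f,g$ if $a_f^Ta_g\ne0$ or $b_f^Tb_g\neq0$. Call the connected components of this graph *blocks*. For a block $\beta$, let $\mathcal A_\beta$ and $\mathcal B_\beta$ be the spans of its columns of $A$ and $B$. The spaces belonging to different blocks are orthogonal, so $X_s$ is an orthogonal direct sum over the blocks.

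**Lemma 1:** If there is only one block, then
$$\chi(\mu,d)=\det\big(\mu\mathbf I-D(d)\Gamma_2D(d)\Gamma_1\big)$$
is irreducible in $\mathbb C[\mu,d_1,\dots,d_F]$.

*Proof:* Up to sign, the coefficients of $\chi$ are sums of squares of minors of $AD(d)B^T$. Each minor is affine in $d_f$, so $\chi$ has degree at most two in $d_f$.

Suppose $\chi=\chi_1\chi_2$, with both factors monic of positive degree in $\mu$. Setting all $d_g$ with $g\ne f$ to zero turns $\chi$ into $\mu^{F-1}(\mu-d_f^2)$. Since $\mu-d_f^2$ is irreducible, one of $\chi_1,\chi_2$ has degree two in $d_f$, and the other does not involve $d_f$. The variables are therefore split between the two factors. Each factor gets at least one, because otherwise it would be a power of $\mu$, whereas $\chi(0,d)\not\equiv0$.

Let $d_f$ occur in $\chi_1$ and $d_g$ in $\chi_2$, and set the other $d$'s to zero. Then $\chi$ becomes $\mu^{F-2}(\mu-d_f^2)(\mu-d_g^2)$. Computed directly, its coefficient of $\mu^{F-2}$ is
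$$\big(1-(a_f^Ta_g)^2\big)\big(1-(b_f^Tb_g)^2\big)\,d_f^2d_g^2 .$$
Both inner products must vanish. This holds for all such $f,g$, which contradicts connectedness. ∎

**Lemma 2:** For almost every $\bar W$, there is an open disc $\mathcal S\subset\mathbb R^2$ such that the following hold on $\mathcal S$ and on every smaller disc.

(a) The matrix $X_s$ has $F$ distinct positive singular values. Its singular triples $(\sigma_i(s),u_i(s),v_i(s))$ can be chosen analytic, and each belongs to one block.

(b) Fix a single $i$, belonging to block $\beta$. As $s$ varies, the vectors $u_i(s)$ span $\mathcal A_\beta$, and the vectors $v_i(s)$ span $\mathcal B_\beta$.

(c) As $i$ and $s$ vary, the spans of the matrices $u_iu_i^T$, $v_iv_i^T$ and $u_iv_i^T$ contain, respectively, $a_f^*a_f^{*T}$, $b_f^*b_f^{*T}$ and $a_f^*b_f^{*T}$ for every $f$.

*Proof:* Since $C$ has full column rank, the $F\times2$ matrix $C^T\bar W$ is generic for almost every $\bar W$.

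(a) The squared singular values are the roots of the polynomials $\chi_\beta$ that Lemma 1 attaches to the blocks. These polynomials are irreducible and distinct, and none is divisible by $\mu$. Their product therefore has simple nonzero roots for generic $d$. Simple singular triples are locally analytic.

(b) Apply Fact 1 to the projection $(\mu,d)\mapsto d$ of the hypersurface $\chi_\beta=0$. Together with the simplicity of the roots, it shows that $\chi_\beta(\mu,d(s))$ is irreducible when $s_1=1$. Being monic in $\mu$, it is also irreducible in $\mathbb C[\mu,s]$. Hence $\sigma_i(s)^2$ has degree $|\beta|$ over the field $\mathbb R(s)$.

Suppose $h\in\mathcal A_\beta$ is orthogonal to every $u_i(s)$. Working on $\mathcal A_\beta$, consider
$$h^T\operatorname{adj}\big(\mu\mathbf I-X_sX_s^T\big)h .$$
At $\mu=\sigma_i(s)^2$ the adjugate is a multiple of $u_iu_i^T$, so this polynomial vanishes there. Its degree in $\mu$ is less than $|\beta|$, so it is zero. Its coefficient of $\mu^{|\beta|-1}$ is $\|h\|^2$, and thus $h=0$. The argument for $v_i$ is the same.

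(c) The transposed pseudoinverse of $X_s$ is
$$Q_s=\sum_i\sigma_i^{-1}u_iv_i^T=\sum_f d_f(s)^{-1}a_f^*b_f^{*T}.$$
The matrices $Q_sQ_s^T$, $Q_s^TQ_s$ and $Q_s$ lie in the three respective spans for $s\in\mathcal S$. Being rational in $s$, they do so wherever they are defined. The linear forms $d_f(s)$ are pairwise nonproportional. So as $s$ tends to a nonzero root of $d_f$, we have $d_f(s)Q_s\to a_f^*b_f^{*T}$. All three claims follow. ∎

The next lemma says what can be read from the replicas. The idea is to reweight the distribution by two diagonal fibers of the replica, and to extract residues at the singular values.

**Lemma 3:** For an arbitrary tensor and arbitrary anchors, the distribution of a $2\times2\times3$ replica determines $\|\underline X\|$ and the nonzero singular values of every $X_s$. If these are simple at $s$ and at $t$, it also determines, for all $i,j$ and $q\in\mathbb R^2$,
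$$\big(u_i(s)^TX_q\,v_j(t)\big)^2,\qquad\big(u_i(s)^Tu_j(t)\big)^2,\qquad\big(v_i(s)^Tv_j(t)\big)^2,\tag{1}$$
$$\big\|\underline X(u_i(s),v_j(t),\cdot)\big\|^2,\tag{2}$$
$$\underline X(u_i(s),v_i(s),\cdot)^T\,\underline X(u_j(t),v_j(t),\cdot).\tag{3}$$

*Proof:* Let $\xi_1,\xi_2$ and $\eta_1,\eta_2$ be the columns of $U$ and $V$. Each
$$\xi_\ell^TX_s\eta_m=s_1\underline Y(\ell,m,1)+s_2\underline Y(\ell,m,2)$$
is a known function of the replica. We have $E\,\underline Y(1,1,3)^2=\|\underline X\|^2$ and, for small $s$,
$$E\exp(\xi_1^TX_s\eta_1)=\det(\mathbf I-X_sX_s^T)^{-1/2}.$$
This proves the first statement.

For small $\alpha,\alpha'$, reweight the distribution by $\exp(\alpha\,\xi_1^TX_s\eta_1+\alpha'\xi_2^TX_t\eta_2)$ and normalize. The pairs $(\xi_1,\eta_1)$ and $(\xi_2,\eta_2)$ and the third column of $W$ remain independent centered Gaussians. With the singular triples taken at $s$, we now have
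$$E\,\xi_1\xi_1^T=\mathbf I+\sum_i\frac{\alpha^2\sigma_i^2}{1-\alpha^2\sigma_i^2}u_iu_i^T,\qquad E\,\xi_1\eta_1^T=\sum_i\frac{\alpha\sigma_i}{1-\alpha^2\sigma_i^2}u_iv_i^T .$$
Analogous formulas at $t$ give $E\,\eta_2\eta_2^T$ and $E\,\xi_2\eta_2^T$.

The reweighted means of
$$(\xi_1^TX_q\eta_2)^2,\qquad \underline Y(1,2,3)^2,\qquad \underline Y(1,1,3)\,\underline Y(2,2,3)$$
are bilinear in these matrices. They are therefore rational functions of $(\alpha,\alpha')$, determined by the replica distribution. Multiply them by $(1-\alpha^2\sigma_i(s)^2)(1-\alpha'^2\sigma_j(t)^2)$, and evaluate at $\alpha=1/\sigma_i(s)$, $\alpha'=1/\sigma_j(t)$. This yields the first quantity in (1), and (2) and (3). Taking $q=t$ and $q=s$ gives the rest of (1). ∎

## IV. Main result

The inner products in (1) are known only up to sign. Lemma 2(b) resolves this: one branch of singular vectors spans an entire block, and along one branch continuity fixes the signs.

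**Theorem 1:** Let $\underline X=[\![A,B,C]\!]$, where $A,B,C$ have full column rank. For almost every $\bar W$, the following holds. If a tensor $\underline X'$ of any size and rank, with any anchors $\bar W'$, has the same distribution of $2\times2\times3$ replicas, then $\underline X'$ is equivalent to $\underline X$.

*Proof:* Take $\mathcal S$ from Lemma 2. By Lemma 3, the pencil $X'_s$ has the same nonzero singular values as $X_s$. Choose analytic singular vectors $u_i',v_i'$ for it. Shrink $\mathcal S$ so that
$$u_i(s)^Tu_i(t),\qquad v_i(s)^Tv_i(t),\qquad u_i(s)^TX_q\,v_i(t)$$
and their primed versions are positive for all $i$ and all $q,s,t\in\mathcal S$. By (1), each of these numbers equals its primed version.

Select one index $i$ from each block. For the selected indices, the families $\{u_i(s)\}$ and $\{u_i'(s)\}$ have the same inner products, because (1) also preserves the zeros between blocks. The same is true of $\{v_i(s)\}$ and $\{v'_i(s)\}$. After padding with zeros and transforming the first two modes of $\underline X'$ orthogonally, we may assume $u_i'=u_i$ and $v_i'=v_i$ for the selected indices.

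By Lemma 2(b), the bilinear forms $X_q'$ and $X_q$ now agree on each $\mathcal A_\beta\times\mathcal B_\beta$, for $q\in\mathcal S$. These pieces account for the whole norm of $X_q$, and $\|X'_q\|=\|X_q\|$. Hence $X_q'=X_q$, and we may use the same singular vectors for both pencils, for every $i$.

Quantity (2) is bilinear in $u_iu_i^T$ and $v_jv_j^T$. By Lemma 2(c),
$$\|\underline X'(a_f^*,b_g^*,\cdot)\|^2=\|\underline X(a_f^*,b_g^*,\cdot)\|^2=0\qquad(f\ne g).$$
Put $c_f'=\underline X'(a_f^*,b_f^*,\cdot)$. Quantity (3) is bilinear in $u_iv_i^T$ and $u_jv_j^T$, so Lemma 2(c) also gives $c_f'^Tc_g'=c_f^Tc_g$.

Projecting the first two modes of $\underline X'$ orthogonally onto the ranges of $A$ and $B$ thus yields $[\![A,B,C']\!]$, with $C'^TC'=C^TC$. This tensor is equivalent to $\underline X$. Its norm is $\|\underline X\|=\|\underline X'\|$, so it is all of $\underline X'$. ∎

**Remark 1:** The theorem extends to all $L,M\ge2$ and $N\ge3$, by looking at a corner of the replica. Since full column rank implies uniqueness of the decomposition [10], the distribution determines $F$ and the three Gram matrices, up to the usual permutation and scaling of columns.

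> **Call-out #1: Could the replicas be smaller?** Among sizes with $L=M$, Theorem 1 is optimal. If $N=2$, only anchor slabs are seen, and $(\underline X,\bar W)$ gives the same replicas as $(2\underline X,\bar W/2)$. If $L=M=1$, then for any $N$ the moment generating function of the replica, given $W$, depends only on the singular values of the matrices $\underline X(\cdot,\cdot,Ws)$, $s\in\mathbb R^N$. It cannot distinguish $[\![A,B,C]\!]$ from $[\![B,A,C]\!]$. These tensors are inequivalent when $A$ has orthogonal columns and $B$ does not.

## V. Replicas without anchors

One might hope to stop the leak by removing the anchors. Consider the extreme case, in which a replica is one number $\underline X(u,v,w)$, with $u,v,w$ independent standard Gaussian vectors.

### A. Moments and critical points

The replica has the distribution of $\sum_fx_fy_fz_f$, where $x,y,z$ are independent centered Gaussians with covariances $\Gamma_1,\Gamma_2,\Gamma_3$. Its moment of order $2j$ is
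$$m_j=(2j-1)!!\;E\big[(y*z)^T\,\Gamma_1\,(y*z)\big]^j.\tag{4}$$

To remove the scaling ambiguity, use the parameter $\theta=(\lambda,R_1,R_2,R_3)$. Here $\lambda_f=\|a_f\|\|b_f\|\|c_f\|$, and $R_r$ is $\Gamma_r$ rescaled to unit diagonal. Factors of full column rank give an open convex set $\Theta$ of parameters. Its closure covers all tensors of rank at most $F$, and each $m_j$ is a polynomial in $\theta$.

Call two parameters *trivially related* if they differ by a permutation of the terms, a permutation of the modes, and sign changes $R_r\mapsto\Delta_rR_r\Delta_r$, where the $\Delta_r$ are diagonal sign matrices with $\Delta_1\Delta_2\Delta_3=\pm\mathbf I$. Their tensors are equivalent after permuting the modes.

From now on $x,y,z$ are variables in $\mathbb C^F$. Put $\hat x=\Gamma_1^{-1}x$, $\hat y=\Gamma_2^{-1}y$, $\hat z=\Gamma_3^{-1}z$, and
$$Z=\{(x,y,z):\ \hat x=y*z,\ \ \hat y=x*z,\ \ \hat z=x*y\}.$$
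Let $\mathcal J$ be the homogeneous ideal generated by all $x_fy_f$, $y_fz_f$, $z_fx_f$ and all
$$x_f\hat x_f-y_f\hat y_f,\qquad y_f\hat y_f-z_f\hat z_f.\tag{5}$$
The forms (5) vanish on $Z$.

Identify a perturbation $\dot\Gamma$ of the triple $\Gamma=(\Gamma_1,\Gamma_2,\Gamma_3)$ with the quadratic form
$$\hat x^T\dot\Gamma_1\hat x+\hat y^T\dot\Gamma_2\hat y+\hat z^T\dot\Gamma_3\hat z .$$
The perturbations that leave $\theta$ fixed correspond to the span of (5). Each vector in the tangent space $T_\theta$ thus defines a function on $Z$. Let $E_r\subset T_\theta$ be the subspace obtained by varying $\Gamma_r$ alone. It has dimension $\binom{F+1}2$.

**Lemma 4:** Let $F\ge4$ and let $\Gamma$ be generic.

(a) Every form of degree at most four that vanishes on $Z$ lies in $\mathcal J$.

(b) No nonzero quartic form in only one of $x,y,z$ vanishes on $Z$.

*Proof:* Both conditions are constructible, so it suffices to prove them on a nonempty Euclidean open set of complex triples. Call a monomial *standard* if it is a product over $f$ of one of $1,x_f,y_f,z_f,x_f^2$.

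At $\Gamma=(\mathbf I,\mathbf I,\mathbf I)$, the set $Z$ is the product of $F$ copies of a five-point set, consisting of the origin and the four sign vectors with product one. The Jacobian of the equations is nonsingular at each point. The standard monomials are linearly independent on $Z$, and they span the polynomial ring modulo $\mathcal J$. By the implicit function theorem and semicontinuity of rank, these last two properties persist near this triple, in degrees at most four.

Each generator of $\mathcal J$ agrees on $Z$ with a polynomial of degree at most one. By induction, a polynomial of degree $k\le4$ agrees on $Z$ with a combination of standard monomials of degree at most $k$.

(a) Write a form of degree $k$ that vanishes on $Z$ as $h_0+h_1$, where $h_0$ is a combination of standard monomials of degree $k$ and $h_1\in\mathcal J$. On $Z$, the form $h_1$ is a combination of standard monomials of lower degree. Independence gives $h_0=0$.

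(b) At the identity triple, $x_f^2\hat x_f=x_f^3$. So nearby, every quartic form in $x$ can be written as $h_0(x)+\sum_f\ell_f(x)\,x_f^2\hat x_f$, with $h_0$ a combination of standard monomials and $\ell_f(x)=\sum_k\ell_{fk}x_k$. On $Z$ we have $x_f^2\hat x_f=\hat y_f\hat z_f$. If the quartic vanishes on $Z$, then $h_0=0$ as before, and (a) gives
$$\sum_f\ell_f(x)\,\hat y_f\hat z_f\in\mathcal J .$$
No element of $\mathcal J$ contains the monomial $x_ky_gz_h$ with $k,g,h$ distinct. Hence, for such indices,
$$\sum_f\ell_{fk}\,\Gamma_2^{-1}(f,g)\,\Gamma_3^{-1}(f,h)=0 .$$

For fixed $k$, the vectors $\Gamma_2^{-1}(:,g)*\Gamma_3^{-1}(:,h)$ occurring here generically span $\mathbb C^F$. To see this, choose $g_0\ne k$, take $\Gamma_2^{-1}=\mathbf I+\frac12(e_ke_{g_0}^T+e_{g_0}e_k^T)$, and take $\Gamma_3$ generic. Each $g\neq g_0,k$ supplies $e_g$, and $g=g_0$ with two values of $h$ supplies $e_{g_0}$ and $e_k$. Thus all $\ell_{fk}$ vanish for generic $\Gamma$ near the identity triple. ∎

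The *symbol* of a first-order operator $\partial_g$, with $g$ a tangent vector, is the form $g$. The symbol of a second-order operator $\sum_k\partial_{g_k}\partial_{g'_k}+\partial_g$ is the quartic $\sum_kg_kg_k'$.

**Lemma 5:** For generic $\Gamma$, if an operator of order one or two annihilates every $m_j$ at $\Gamma$, then its symbol vanishes on $Z$.

*Proof:* Let $\kappa$ be the order. For positive definite $\Gamma$ and unit vectors $u,v,w$, put
$$\rho=\sum_f(\Gamma_1^{1/2}u)_f(\Gamma_2^{1/2}v)_f(\Gamma_3^{1/2}w)_f,\qquad \sigma(\Gamma)=\max|\rho|.$$
Up to a constant independent of $\Gamma$, the moment $m_j$ is the integral of $\rho^{2j}$ over the product of spheres.

The function $\sigma$ is locally Lipschitz, hence differentiable at almost every $\Gamma$. At such a point, $d_\Gamma\log|\rho|=d\log\sigma$ at every maximizer. The weights $\rho^{2j}$ concentrate on the maximizers as $j\to\infty$. So for an operator $\mathcal D$, the ratio $\mathcal Dm_j/((2j)^\kappa m_j)$ tends to the top-order part of $\mathcal D$ evaluated on the covector $d\log\sigma$.

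At a maximizer with $\rho>0$, the Lagrange conditions say that
$$(x,y,z)=\big(\Gamma_1^{1/2}u,\ \Gamma_2^{1/2}v,\ \Gamma_3^{1/2}w\big)/\sigma$$
lies in $Z$. Differentiating $\rho$ there gives $\partial_g\log\sigma=\frac12\sigma^2g(x,y,z)$. Thus, for almost every positive definite $\Gamma$, the symbol of an annihilating operator vanishes at one nonzero point of $Z$.

We now pass to all points. The annihilating operators form the kernel of a linear system whose coefficients are polynomial in $\Gamma$. Taking a basis over the field of rational functions, we may assume that $\mathcal D$ depends polynomially on $\Gamma$.

At a nonzero point of $Z$, each of $x,y,z$ is nonzero. For fixed nonzero $x,y,z$, the equations of $Z$ are $3F$ independent linear conditions on the symmetric matrices $\Gamma_r^{-1}$. The pairs consisting of $\Gamma$ and a nonzero point of $Z$ therefore form an open subset of an affine bundle. This variety is irreducible, and has the same dimension as the space of triples. The zero set of the symbol in it projects onto a Zariski dense set of triples, so it is the whole variety. ∎

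The conclusions of Lemmas 4 and 5 are unaffected by rescaling columns. They therefore hold on a dense open subset of $\Theta$.

### B. Identifiability from one number per replica

**Theorem 2:** Let $16\le F\le\min(I,J,K)$. For almost every $(A,B,C)$, the following holds. Every tensor of rank at most $F$ whose anchor-free $1\times1\times1$ replica has the same distribution as that of $[\![A,B,C]\!]$ is equivalent to it after a permutation of the modes.

*Proof:* Consider the pairs in $\Theta\times\bar\Theta$ that have equal moments and are not trivially related. By Hilbert's basis theorem, they form a semialgebraic set. If the theorem fails, this set projects onto a subset of $\Theta$ of positive measure, because $(A,B,C)\mapsto\theta$ is a submersion. Fact 3 gives an analytic map $\Phi$ on an open set, with $m_j\circ\Phi=m_j$, such that $\theta'=\Phi(\theta)$ is never trivially related to $\theta$. Shrink its domain so that Lemmas 4 and 5 apply.

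By Lemmas 5 and 4(a), a perturbation annihilated by all $dm_j$ lies in the span of (5), so it is zero in $T_\theta$. Hence $d\Phi$ is invertible, $\Phi$ maps into $\Theta$, and the $dm_j$ also separate tangent vectors at $\theta'$.

*Step 1: A quadratic relation.* Let $\iota$ send a perturbation of $\Gamma_1'$ to its image in $T_\theta$ under $d\Phi^{-1}$. This map is injective. Write $\iota(a,b)$ for the image of $(ab^T+ba^T)/2$, and $\partial_{a,b}$ for the derivative with respect to $\Gamma_1'$ in that direction. By (4), the operator $\partial_{a,a}\partial_{b,b}-\partial_{a,b}^2$ annihilates every moment. Transporting it to $\theta$ and applying Lemma 5 gives
$$\iota(a,a)\,\iota(b,b)-\iota(a,b)^2=0\quad\text{on }Z.\tag{6}$$
By Lemma 4(a), this quartic lies in $\mathcal J$.

*Step 2: The image of $\iota$ is one of the $E_r$.* For a pair $e=\{f,g\}$, define a functional on quadratic forms by
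$$\alpha_{1,e}=[x_fx_g]-\frac{\Gamma_1^{-1}(f,g)}{\Gamma_1^{-1}(f,f)}[x_f^2]-\frac{\Gamma_1^{-1}(f,g)}{\Gamma_1^{-1}(g,g)}[x_g^2],$$
where brackets extract coefficients. Define $\alpha_{2,e}$ and $\alpha_{3,e}$ likewise for $y$ and $z$. On forms in $x$, the common kernel of the $\alpha_{1,e}$ is the span of the $x_f\hat x_f$. So these functionals are well defined on $T_\theta$, and their common kernel there has dimension $F$. The common kernel of those belonging to two modes is the space $E_r$ of the third.

Let $e,e'$ be disjoint. Apply $\alpha_{1,e}\otimes\alpha_{2,e'}$ to the part of a quartic that has degree two in $x$ and degree two in $y$. This functional kills the multiples of $x_fy_f$, by disjointness. It kills the multiples of $y_fz_f$, $z_fx_f$ and (5) by construction. The same holds for any two different modes.

Let $\omega_{r,e}=\alpha_{r,e}\circ\iota$, viewed as a symmetric bilinear form on $\mathbb R^F$. If $\omega$ and $\omega'$ come from different modes and disjoint pairs, then (6) gives
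$$\omega(a,a)\,\omega'(b,b)+\omega(b,b)\,\omega'(a,a)=2\,\omega(a,b)\,\omega'(a,b).\tag{7}$$
If $\omega\ne0$, choose $a$ with $\omega(a,a)\ne0$. Then (7) determines $\omega'$ from $\omega'(a,\cdot)$, so its solutions $\omega'$ form a space of dimension at most $F$.

Suppose two modes have nonzero forms, say $\omega_{1,e}\neq0$ and $\omega_{2,e'}\ne0$, where $e,e'$ are now arbitrary. Exactly $2F-3$ pairs meet a given pair. Using $\omega_{1,e}$ in (7), the forms of modes 2 and 3 span at most $2(2F-3)+F$ dimensions. Using $\omega_{2,e'}$, those of mode 1 span at most $(2F-3)+F$. The total is at most $8F-9$.

On the other hand, injectivity of $\iota$ shows that the forms span at least $\binom{F+1}2-F=\binom F2$ dimensions. This exceeds $8F-9$ when $F\ge16$. So only one mode has nonzero forms, and the image of $\iota$ is the corresponding $E_r$.

The argument applies to each mode of $\theta'$. After shrinking the domain and permuting the modes of $\theta'$, we may assume that $d\Phi$ preserves each $E_r$.

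*Step 3: $\Phi$ is linear in each Gram matrix.* The space $E_1$ is tangent to the sets on which $R_2,R_3$ are constant. On such a set, $R_2',R_3'$ are therefore locally constant. Thus $\Phi$ induces a map $\varphi$ from $G=D(\lambda)R_1D(\lambda)$ to $G'=D(\lambda')R_1'D(\lambda')$.

By Lemma 4(b), relation (6) holds identically in $x$. This says that the adjoint of $(d\varphi)^{-1}$ preserves rank one. By Fact 2, $d\varphi$ has the form $S\mapsto\pm TST^T$ at each point. Differentiating, we get
$$\Psi(S,S'):=(d\varphi)^{-1}d^2\varphi[S,S']=H_SS'+S'H_S^T$$
for some matrices $H_S$.

Each $m_j$ is homogeneous of degree $j$ in $G$, and also in $G'$. Since the $dm_j$ separate tangent vectors, it follows that $d\varphi[G]=\varphi(G)$. Differentiating this identity gives $\Psi(S,G)=0$, that is, $H_SG+GH_S^T=0$. Consequently the trilinear form
$$\operatorname{Tr}\big(G^{-1}\Psi(S,S')\,G^{-1}S''\big)$$
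is antisymmetric in $S',S''$. It is also symmetric in $S,S'$, so it is zero. Hence $d\varphi$ is constant and $\varphi(G)=TGT^T$, the sign being fixed by positivity.

*Step 4: $T$ is a signed permutation.* The identities $m_j(G,R_2,R_3)=m_j(TGT^T,R_2',R_3')$ are polynomial in $G$, so they hold at $G=aa^T$. By (4), they then equate the even moments of two Gaussian bilinear forms, whose odd moments vanish. Comparing moment generating functions gives
$$\det\big(\mathbf I-D(a)R_2D(a)R_3\big)=\det\big(\mathbf I-D(Ta)R_2'D(Ta)R_3'\big).$$
The terms of degree $2F$ show that $\prod_f(Ta)_f^2$ is proportional to $\prod_fa_f^2$. So $T$ is a scaled permutation matrix. The terms of degree two give
$$R_2*R_3=T^T(R_2'*R_3')\,T,\tag{8}$$
and the diagonal of (8) shows that the scales are $\pm1$.

Choose $\theta$ with distinct weights $\lambda_f$ and no zero entries in the $R_r$. Steps 3 and 4, applied to each mode, give $R_r'=T_rR_rT_r^T$ for signed permutations $T_r$. Each underlying permutation takes $\lambda$ to $\lambda'$, so $T_r=\Pi\Delta_r$ with a common $\Pi$. Now (8) forces $\Delta_1\Delta_2\Delta_3=\pm\mathbf I$. Thus $\theta'$ is trivially related to $\theta$, a contradiction. ∎

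## VI. What small replicas do hide

The sign recovery in Theorem 1 uses a whole block at once, and its statistical cost can be large. An exponential lower bound for a different Gaussian model appears in [8].

**Theorem 3:** For all $F\ge3$ and $L\ge1$, there are two $F\times F\times F$ tensors with factors of full column rank and the following properties. They remain at distance at least $1/(4LF^2)$ under all orthogonal transformations of the modes. For all $M,N$ and every fixed $W$, their replica distributions are within total variation distance $2^{-F}$. Consequently, distinguishing them with success probability $2/3$ requires at least $2^F/3$ replicas, with or without anchors.

*Proof:* Let $H_+$ be the adjacency matrix of the $F$-cycle, and let $H_-$ be the same matrix with one edge negated. Put $\epsilon=1/(16L)$, $A_\pm=(\mathbf I-\epsilon H_\pm)^{-1/2}$ and $B=C=\mathbf I$.

The largest singular values of the mode-1 unfoldings are $(1-2\epsilon)^{-1/2}$ and $(1-2\epsilon\cos(\pi/F))^{-1/2}$. They differ by at least $\epsilon(1-\cos(\pi/F))\ge4\epsilon/F^2$. This proves the separation.

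A replica is $\sum_f\xi_f\circ\eta_f\circ W^Te_f$, where $\xi_f=U^Ta_f$ and the $\eta_f$ are independent standard Gaussians. Its distribution is unchanged if the $\xi_f$ are multiplied by independent random signs. After this is done, their joint density relative to the standard Gaussian is proportional to $\phi\pm\psi$, where, with cyclic indices,
$$\phi=\prod_f\cosh(\epsilon\,\xi_f^T\xi_{f+1})\ge1,\qquad\psi=\prod_f\sinh(\epsilon\,\xi_f^T\xi_{f+1}).$$
Since $|\sinh t|\le\frac14e^{4|t|}$, under the standard Gaussian we have
$$E|\psi|\le4^{-F}E\exp\Big(4\epsilon\sum_f\|\xi_f\|^2\Big)=4^{-F}\Big(1-\frac1{2L}\Big)^{-LF/2}\le2^{-3F/2}.$$
One of the two normalizing constants $E(\phi\pm\psi)$ is at least one. The total variation distance is therefore at most $2E|\psi|\le2^{-F}$. For $P$ replicas it is at most $P\,2^{-F}$. ∎

When the factors have dependent columns, even infinitely many replicas may not suffice.

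**Theorem 4:** For each $k\ge1$, there are two inequivalent tensors of size $n\times n\times(4k+2)$, with $n=2^{2k+2}$, whose replica distributions coincide for all $L,M$, all $N\le4k$, and every fixed $W$.

*Proof:* Tensor products of Pauli matrices give $4k$ anticommuting Hermitian involutions of size $2^{2k}$. Their product is one more such involution. Viewed as real matrices, these are symmetric anticommuting involutions $\gamma_1,\dots,\gamma_{4k+1}$ of size $n/2$, with $\gamma_1\cdots\gamma_{4k+1}=\mathbf I$. Define the frontal slabs of the two tensors by
$$X_0=X_0'=2\mathbf I,\qquad X_i=\gamma_i\oplus\gamma_i,\qquad X_i'=\gamma_i\oplus(-\gamma_i).$$

Given $W$, choose a unit vector $h\in\mathbb R^{4k+1}$ orthogonal to its $N$ columns, with their zeroth coordinates removed. The matrix $O=\mathbf I\oplus\sum_ih_i\gamma_i$ is orthogonal. By anticommutation, $O\,\underline X(\cdot,\cdot,w)\,O^T=\underline X'(\cdot,\cdot,w)$ for each column $w$ of $W$. Since $(O^TU,O^TV)$ has the distribution of $(U,V)$, the replica distributions agree.

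Suppose the tensors were equivalent. In each, the slabs are mutually orthogonal, with squared norms $4n,n,\dots,n$. The mode-3 transformation must then have the form $(\pm1)\oplus Q$. The zeroth slab forces the other two transformations to agree up to sign. So $X_i'=\pm O_1(\sum_jQ_{ij}X_j)O_1^T$ for an orthogonal $O_1$. Multiplying over $i=1,\dots,4k+1$ gives $\mathbf I\oplus(-\mathbf I)=\pm\det(Q)\,\mathbf I$, which is false. ∎

**Remark 2:** These tensors have rank at most $(4k+2)2^{2k+2}$. Identifying all tensors of rank at most $F$ without the key therefore requires $N\ge(2-o(1))\log_2F$.

## VII. Summary and take-home points

**Summary:** We asked what Gaussian PARACOMP replicas reveal when the compression matrices are withheld. Their distribution can identify the tensor up to rotation even when each replica is far too small to be decomposed.

**Take-home points:**

1) With two anchors, $2\times2\times3$ replicas almost surely identify every tensor whose factors have full column rank, up to rotation. No smaller size with $L=M$ does so.

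2) Without anchors, scalar replicas identify almost every such tensor of rank $F\ge16$, among tensors of rank at most $F$, up to rotation and a permutation of the modes.

3) The first result can require exponentially many replicas, and it fails for arbitrary tensors at every fixed replica size.

**What remains open:** We have not proved an upper bound on the number of replicas. We have not settled Theorem 1 for $L=1<M$, or Theorem 2 for $F<16$. We also do not know whether anchor-free replicas of some fixed size identify every tensor with factors of full column rank.
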